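\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\DD}{\mathcal{DD}_n^*}
\newcommand{\SDD}{\mathcal{SDD}_n^*}
\newcommand{\PSD}{\mathcal{S}^n_+}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dF}{\overline{\mathrm{dist}}_F}
\newcommand{\dT}{\overline{\mathrm{dist}}_T}

\begin{document}

\title{Computing trace normalized distances to the semidefinite cone with the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of Wang and Yoshise's formulas for the trace normalized distances from $\SDD$ and $\DD$ to the semidefinite cone. These sets are the dual cones of the scaled diagonally dominant and the diagonally dominant matrices, and the distances are $\frac{n-2}{n}$ and $\frac{\sqrt n-1}{2}$, respectively, for every $n\ge2$. Each upper bound follows from one use of the Cauchy--Schwarz inequality. For $\DD$, we pair a matrix with its orthogonal sign matrix, which replaces the classification of extreme points and the Bauer maximum principle. For $\SDD$, we compare the sum of the positive eigenvalues with the sum of their squares, which replaces the averaging construction. We also shorten the proof that both norm normalized distances equal $\frac{n-2}{n}$ for $n\ge4$.
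\end{abstract}

\section{Introduction}

A semidefinite program minimizes a linear function over an affine section of the cone $\PSD$ of positive semidefinite matrices. This cone lies in the space $\mathbb S^n$ of real symmetric $n\times n$ matrices, which we equip with the inner product $\langle A,B\rangle:=\Tr(AB)=\sum_{i,j}A_{i,j}B_{i,j}$ and the associated Frobenius norm $\|\cdot\|_F$. When $n$ is large, one often optimizes over a larger but simpler cone instead. Two common choices are $\DD$, which leads to a linear program, and $\SDD$, which leads to a second order cone program (see, e.g., \cite{AM,BC}). It is then natural to ask how far from $\PSD$ a matrix in one of these cones can be.

Bertsimas and Cory-Wright \cite{BC} bounded the smallest eigenvalue on both cones in terms of the trace, using an inequality of Wolkowicz and Styan \cite{WS}. Blekherman et al.\ \cite{BDMS} studied the largest distance to $\PSD$ among matrices of unit Frobenius norm, and their bounds determine it for $\SDD$. The spectra of matrices in $\SDD$ and related cones were studied further in \cite{BDSS,ABDLR}. Wang and Yoshise \cite{WY} found that this norm normalized distance cannot tell $\DD$ from $\SDD$ when $n\ge4$. Their main result is that normalizing by the trace does separate the two cones, with distance $\frac{n-2}{n}$ for $\SDD$ and $\frac{\sqrt n-1}{2}$ for $\DD$.

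In this paper, we reprove that result for all $n\ge 2$ from the spectral theorem and the Cauchy--Schwarz inequality. The main simplification concerns $\DD$. The proof in \cite{WY}, the only earlier one we know of, classifies the extreme points of the trace-one section of $\DD$ by counting linearly independent active constraints. It then computes their spectra and applies the Bauer maximum principle. We obtain the upper bound for every matrix in the section directly, from the single line (\ref{eq:key}). The theorems and the two extremal matrices are due to \cite{WY,BDMS}; our contribution lies in the proofs of the upper bounds.

Section \ref{sec:cones} defines the cones and recalls the formula for the distance to $\PSD$. Section \ref{sec:norm} states the result on the norm normalized distance, which is proved in the Appendix. Section \ref{sec:trace}, which does not depend on that result, proves the two trace normalized formulas. Section \ref{sec:end} contains concluding remarks. Our three theorems have the same numbers as in \cite{WY}.

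\section{Two approximations of the semidefinite cone}\label{sec:cones}

Let $n\ge2$. The two cones are
\begin{align}
\DD&:=\Bigl\{X\in\mathbb S^n\Bigm| |X_{i,j}|\le\frac{X_{i,i}+X_{j,j}}{2}\ \ (1\le i,j\le n)\Bigr\},\label{def:dd}\\
\SDD&:=\bigl\{X\in\mathbb S^n\bigm| X_{i,i}\ge0,\ X_{i,j}^2\le X_{i,i}X_{j,j}\ \ (1\le i,j\le n)\bigr\}.\label{def:sdd}
\end{align}
The case $i=j$ of (\ref{def:dd}) says that $X_{i,i}\ge0$. We have $\PSD\subseteq\SDD\subseteq\DD$, where the second inclusion is the inequality between the geometric and arithmetic means. We write $I$ for the identity matrix, $e:=(1,\ldots,1)^T$ and $e_1:=(1,0,\ldots,0)^T$.

Let $X\in\mathbb S^n$ have eigenvalues $\lambda_1,\ldots,\lambda_n$, and let $\mathrm P_{\PSD}(X)$ be the matrix in $\PSD$ nearest to $X$. It is well known that
\begin{align}
\delta(X):=\|X-\mathrm P_{\PSD}(X)\|_F=\Bigl(\sum_{\lambda_i<0}\lambda_i^2\Bigr)^{1/2}.\label{eq:delta}
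\end{align}
Indeed, by orthogonal invariance we may take $X$ to be diagonal. Since matrices in $\PSD$ have nonnegative diagonals, the nearest one is obtained by replacing the negative entries of $X$ with zeros. From (\ref{eq:delta}) we read off
\begin{align}
-\min_i\lambda_i\ \le\ \delta(X)\ \le\ \sum_{\lambda_i<0}|\lambda_i|.\label{eq:two}
\end{align}

\section{The norm normalized distance between the semidefinite cone and the two approximations}\label{sec:norm}

The norm normalized distance \cite{BDMS} of a cone $\mathcal S\supseteq\PSD$ is
\begin{align*}
\dF(\mathcal S,\PSD):=\sup\{\delta(X)\mid X\in\mathcal S,\ \|X\|_F=1\}.
\end{align*}
The following coincidence is the motivation for normalizing by the trace.

\begin{theorem}[\cite{WY}]\label{th:norm}
If $n\ge4$, then
\begin{align*}
\dF(\DD,\PSD)=\dF(\SDD,\PSD)=\frac{n-2}{n}.
\end{align*}
\end{theorem}

Appendix \ref{app} gives a short proof. It uses the same semidefinite approximant as \cite{WY}, and only the estimate of the error is simplified.

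\section{The trace normalized distance between the semidefinite cone and the two approximations}\label{sec:trace}

The trace normalized distance \cite{WY} of a cone $\mathcal S\supseteq\PSD$ is
\begin{align*}
\dT(\mathcal S,\PSD):=\sup\{\delta(X)\mid X\in\mathcal S,\ \Tr(X)=1\}.
\end{align*}
For each of our two cones, the left inequality in (\ref{eq:two}) will give the lower bound and the right inequality will give the upper bound. Table \ref{tab} sets these arguments beside the original ones.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{4.2cm}|p{4.2cm}}
\hline
Upper bound on & Wang and Yoshise \cite{WY} & This paper\\ \hline
$\dT(\SDD,\PSD)$ & Average the $2\times2$ blocks, expand the error and choose a scaling factor & (Lemma \ref{lem:sddup}) Cauchy--Schwarz on the positive eigenvalues\\ \hline
$\dT(\DD,\PSD)$ & Classify the extreme points, find their spectra and apply the Bauer maximum principle & (Lemma \ref{lem:ddup}) Cauchy--Schwarz on a row of an orthogonal matrix\\ \hline
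\end{tabular}
\caption{The upper bounds in \cite{WY} and in this paper.}
\label{tab}
\end{table}

The earlier arguments closest to ours are those of Bertsimas and Cory-Wright \cite{BC}. For $\SDD$, their Proposition 3 is the inequality $\|X\|_F\le\Tr(X)$, with which our Lemma \ref{lem:sddup} begins. They combine it with \cite{WS} to bound the smallest eigenvalue. Our next step is a variant of the bound in \cite{WS} that handles all negative eigenvalues at once. (One could also finish by quoting Theorem 1 of \cite{BDMS}, which rests on averaging.) For $\DD$, their Proposition 1 adds up the inequalities in (\ref{def:dd}) with equal weights, which leads to a bound of order $n$. In Lemma \ref{lem:ddup} we take the weights from the sign matrix of $X$. Pairing $X$ with its sign matrix is the standard way to attain the duality between the nuclear and spectral norms, a duality that Section 2.3 of \cite{BC} uses to generate cutting planes.

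\subsection{The trace normalized distance from $\SDD$ to $\PSD$}

\begin{theorem}[\cite{WY}]\label{th:sdd}
If $n\ge2$, then
\begin{align*}
\dT(\SDD,\PSD)=\frac{n-2}{n}.
\end{align*}
\end{theorem}

Lemma \ref{lem:sddlow} is the lower bound and Lemma \ref{lem:sddup} is the upper bound. The matrix in Lemma \ref{lem:sddlow} is the one used in \cite{BDMS,WY}.

\begin{lemma}\label{lem:sddlow}
The matrix $G:=\frac1n(2I-ee^T)$ lies in $\SDD$ and satisfies $\Tr(G)=\|G\|_F=1$ and $\delta(G)\ge\frac{n-2}{n}$.
\end{lemma}

\begin{proof}
The entries of $G$ are $\frac1n$ on the diagonal and $-\frac1n$ elsewhere, which gives all but the last claim. That claim follows from $Ge=-\frac{n-2}{n}e$ and (\ref{eq:two}).
\end{proof}

\begin{lemma}\label{lem:sddup}
If $X\in\SDD$ and $\Tr(X)=1$, then $\delta(X)\le\frac{n-2}{n}$.
\end{lemma}

\begin{proof}
By (\ref{def:sdd}),
\begin{align*}
\sum_i\lambda_i^2=\sum_{i,j}X_{i,j}^2\le\sum_{i,j}X_{i,i}X_{j,j}=1.
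\end{align*}
We may assume that $\delta:=\delta(X)>0$, so that at most $n-1$ eigenvalues are positive. Their sum is at least $1+\delta$ by (\ref{eq:two}), and the sum of their squares is at most $1-\delta^2$ by (\ref{eq:delta}). The Cauchy--Schwarz inequality therefore gives
\begin{align*}
(1+\delta)^2\le(n-1)(1-\delta^2).
\end{align*}
Hence $1+\delta\le(n-1)(1-\delta)$, that is, $\delta\le\frac{n-2}{n}$.
\end{proof}

\subsection{The trace normalized distance from $\DD$ to $\PSD$}

\begin{theorem}[\cite{WY}]\label{th:dd}
If $n\ge2$, then
\begin{align*}
\dT(\DD,\PSD)=\frac{\sqrt n-1}{2}.
\end{align*}
\end{theorem}

Lemma \ref{lem:ddlow} is the lower bound and Lemma \ref{lem:ddup} is the upper bound. The matrix in Lemma \ref{lem:ddlow} is one of the extreme points found in \cite{WY}, but we do not need to know that it is extreme.

\begin{lemma}\label{lem:ddlow}
The matrix $W:=\frac12(e_1e^T+ee_1^T)$ lies in $\DD$ and satisfies $\Tr(W)=1$ and $\delta(W)\ge\frac{\sqrt n-1}{2}$.
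\end{lemma}

\begin{proof}
The diagonal of $W$ is $e_1$, and $W_{i,j}=\frac12(W_{i,i}+W_{j,j})\ge0$ for all $i,j$. Thus $W\in\DD$ and $\Tr(W)=1$. The nonzero vector $v:=e-\sqrt n\,e_1$ satisfies
\begin{align*}
2Wv=(n-\sqrt n)e_1+(1-\sqrt n)e=(1-\sqrt n)v,
\end{align*}
so the last claim follows from (\ref{eq:two}).
\end{proof}

\begin{lemma}\label{lem:ddup}
If $X\in\DD$ and $\Tr(X)=1$, then
\begin{align*}
\delta(X)\le\sum_{\lambda_i<0}|\lambda_i|\le\frac{\sqrt n-1}{2}.
\end{align*}
\end{lemma}

\begin{proof}
In a spectral decomposition of $X$, replace each negative eigenvalue with $-1$ and every other eigenvalue with $1$. The resulting sign matrix $U$ is symmetric and orthogonal, and $\langle X,U\rangle=\sum_i|\lambda_i|$. Each row of $U$ is a unit vector, so $\sum_j|U_{i,j}|\le\sqrt n$ by the Cauchy--Schwarz inequality. Using (\ref{def:dd}), then the symmetry of $U$, and then $X_{i,i}\ge0$ and $\Tr(X)=1$, we obtain
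\begin{align}
\sum_i|\lambda_i|=\langle X,U\rangle\le\sum_{i,j}\frac{X_{i,i}+X_{j,j}}{2}\,|U_{i,j}|=\sum_iX_{i,i}\sum_j|U_{i,j}|\le\sqrt n.\label{eq:key}
\end{align}
Subtracting $\sum_i\lambda_i=1$ gives $2\sum_{\lambda_i<0}|\lambda_i|\le\sqrt n-1$, and (\ref{eq:two}) completes the proof.
\end{proof}

\begin{remark}
For $1\le p\le\infty$, the Schatten $p$-norm of $X-\mathrm P_{\PSD}(X)$ is the $\ell_p$-norm of the vector of negative eigenvalues of $X$. It therefore lies between the two outer terms of (\ref{eq:two}). So the same proof shows that Theorem \ref{th:dd} holds, with the same value, when $X-\mathrm P_{\PSD}(X)$ is measured in any of these norms.
\end{remark}

\section{Concluding remarks}\label{sec:end}

We derived both trace normalized distances by bounding the distance to $\PSD$ by the sum of the absolute values of the negative eigenvalues. This step loses nothing at the extremal matrices $G$ and $W$, because neither has more than one negative eigenvalue. The proofs also show where the constants come from. For $\DD$, the number $\sqrt n$ is the largest $\ell_1$-norm of a unit vector. For $\SDD$, the value is fixed by the fact that a matrix outside $\PSD$ has at most $n-1$ positive eigenvalues.

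The proof of Lemma \ref{lem:sddup} uses membership in $\SDD$ only through the inequality $\|X\|_F\le\Tr(X)$. Theorem \ref{th:sdd} thus holds for every cone between $\SDD$ and $\{X\in\mathbb S^n\mid\|X\|_F\le\Tr(X)\}$. The latter cone is the hyperbolic relaxation of $\SDD$ considered in \cite{BDSS}.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{th:norm}}\label{app}

The matrix $\frac2nY$ below is the approximant of \cite{WY}, which adapts the averaging technique of \cite{BDMS}. The shortcut is that the diagonal of the error is the image of the diagonal of $X$ under the matrix $G$ of Lemma \ref{lem:sddlow}.

\begin{proof}
By Lemma \ref{lem:sddlow} and the inclusion $\SDD\subseteq\DD$, it is enough to show that $\delta(X)\le\frac{n-2}{n}\|X\|_F$ for every $X\in\DD$. Let $d\in\mathbb R^n$ be the diagonal of $X$. Let $Y$ agree with $X$ off the diagonal, and set
\begin{align*}
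Y_{i,i}:=\sum_{j\ne i}\frac{d_i+d_j}{2}=\frac{(n-2)d_i+e^Td}{2}.
\end{align*}
By (\ref{def:dd}), $Y_{i,i}\ge\sum_{j\ne i}|Y_{i,j}|$ for every $i$. A symmetric matrix with this property is positive semidefinite by Gershgorin's theorem.

The off-diagonal entries of $X-\frac2nY$ are $\frac{n-2}{n}X_{i,j}$, and its diagonal is $\frac1n\bigl(2d-(e^Td)e\bigr)=Gd$. The symmetric matrix $G$ has eigenvalue $-\frac{n-2}{n}$ on $e$ and eigenvalue $\frac2n$ on $e^\perp$. Since $n\ge4$, it follows that $\|Gd\|_2\le\frac{n-2}{n}\|d\|_2$. Hence
\[
\delta(X)\le\Bigl\|X-\frac2nY\Bigr\|_F\le\frac{n-2}{n}\|X\|_F.\qedhere
\]
\end{proof}

\end{document}
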